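\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{Generalization Bounds for Symbolic Regression without Size or Depth Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Symbolic regression (SR) with genetic programming (GP) often returns very large expression trees. Existing generalization bounds for SR grow with the size or depth of the tree. We show that neither quantity needs to be limited. It suffices to control one number, the Lipschitz bound $\Lambda$ that interval arithmetic and the chain rule assign to the tree. Our bound holds simultaneously for all trees, all real constants, and all operators of arity at most $k$, including operators chosen after seeing the data. For fixed $k$ and $d$ input variables, $\Lambda^{O(\log\Lambda)}\log d$ samples give a small generalization gap. A bound on the true Lipschitz constant alone would require exponentially many samples in $d$. The proof rests on a lemma that replaces any multi-argument Lipschitz operator, locally, by an affine map without enlarging the approximation error. We also prove lower bounds. When $k\ge\Lambda$ they match the upper bound up to constants in the exponents, so a bound that covers all arities cannot avoid quasi-polynomial growth.
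\keywords{Symbolic regression \and Genetic programming \and Generalization bound \and Interval arithmetic.}
\end{abstract}

\section{Introduction}

Symbolic regression (SR) fits data with a formula whose shape and constants are both unknown. Genetic programming (GP)~\cite{koza} searches for such formulas by evolving expression trees, and these trees tend to grow during a run. It is natural to expect this growth to cause overfitting. Experiments have shown, however, that bloat and overfitting can occur separately~\cite{vanneschi}. Meanwhile interval arithmetic, which does not restrict size, improves the reliability of evolved models~\cite{keijzer}. This raises a basic question: \emph{is numerical stability alone enough for an expression tree to generalize?}

The available theory does not answer it. Nomura, Hamano, and Ono~\cite{nomura} consider trees with at most $s$ nodes, constants in a ball of radius $R$, and sensitivity $G$ to those constants. For $m$ samples, they bound the generalization gap by a constant-fitting term of order $RG\sqrt{s/m}$ and a structure-selection term that counts trees. Both terms diverge with $s$, however stable the trees are. They also ask for bounds that use sensitivity measured on the data. Kocabay, Akku\c{s}, and Yal\c{c}\i n~\cite{kocabay} avoid counting trees. For $K$ operators of arity $k$ and Euclidean Lipschitz constant $\lambda$, their bound at depth $D$ contains the factor $(\sqrt2Kk\lambda)^{D-1}$.

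For neural networks, it is classical that the magnitude of the weights can replace their number~\cite{bartlett,neyshabur}. Golowich, Rakhlin, and Shamir~\cite{golowich} reduced the dependence on depth to $\sqrt D$, and removed it under Schatten-norm conditions at the price of a slower rate; see also~\cite{sellke,nakhleh}. The scalar contraction inequality behind the $\sqrt D$ bounds loses no constant factor, but it applies only to nonlinearities with one argument. Expression trees contain products, quotients, and other nonlinear operators with several arguments. For these, vector contraction~\cite{maurer} loses a constant factor at every level. Such a loss can be real, as Theorem~\ref{thm:sample}(c) below shows.

In this paper, we answer the question affirmatively, for stability as certified by interval arithmetic. One bottom-up pass assigns a Lipschitz bound $\Lambda(T)$ to a tree $T$. We prove a generalization bound in terms of $\Lambda(T)$, the output range, the maximal arity, and the logarithm of the number of variables. The size, the depth, the constants, and the operator vocabulary do not otherwise appear. To our knowledge, even uniform convergence over this class was not previously known. The result also yields a bound in which all intervals are measured on the training data. The rate is slow, so the bound complements that of~\cite{nomura}, which remains better for small trees.

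Section~\ref{sec:setup} defines certified trees, and Section~\ref{sec:result} states the results. Section~\ref{sec:proof} contains the proofs. Section~\ref{sec:practice} draws consequences for GP, and Section~\ref{sec:conclusion} describes what remains open.

\section{Setup}\label{sec:setup}

\subsection{Data, Risks, and Loss}

We use the learning model of~\cite{nomura}, with inputs scaled to $[-1,1]^d$. A sample $S=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d.\ from an arbitrary distribution on $[-1,1]^d\times\mathcal Y$. The loss $\ell:\R\times\mathcal Y\to[0,1]$ is 1-Lipschitz in the prediction, and
\[
L(f)=\E\,\ell(f(x),y),\qquad \widehat L_S(f)=\frac1m\sum_{i=1}^m\ell(f(x_i),y_i).
\]
We write $x^{(j)}$ for the $j$-th input variable and $\clip_\kappa$ for the projection of $\R$ onto $[-\kappa,\kappa]$.

\subsection{Expression Trees and Certificates}

An \emph{expression tree of arity at most $k$} is a finite rooted ordered tree in which every node has at most $k$ children. Each leaf carries a variable or a real constant. Each internal node $v$ carries a real function $o_v$ with one argument per child. No vocabulary is fixed. The function computed by a tree $T$ is denoted by $f_T$.

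\begin{definition}[Certified tree]
A certificate for $T$ assigns a compact interval $I_v$ to each node $v$ and a number $\lambda_c\ge0$ to each non-root node $c$, subject to the following conditions.
\begin{itemize}
\item A variable leaf has $I_v=[-1,1]$, and a leaf with constant $\theta$ has $I_v=\{\theta\}$.
\item At an internal node $v$ with children $c$, the operator $o_v$ maps the box $\prod_c I_c$ into $I_v$, and on this box
\[
|o_v(u)-o_v(u')|\le\sum_c\lambda_c|u_c-u'_c|.
\]
\end{itemize}
Put $\Lambda_v=1$ at variable leaves, $\Lambda_v=0$ at constant leaves, and $\Lambda_v=\sum_c\lambda_c\Lambda_c$ at internal nodes. Define $\Lambda(T)=\Lambda_{\rm root}$ and $B(T)=\max\{|t|:t\in I_{\rm root}\}$.
\end{definition}

Ordinary interval arithmetic~\cite{moore} supplies these numbers. For a sum, $\lambda_1=\lambda_2=1$. For a product, $\lambda_1=\max_{I_2}|t|$ and $\lambda_2=\max_{I_1}|t|$. For any differentiable operator, $\lambda_c$ is a bound on the absolute value of the $c$-th partial derivative over the box. This covers $\sin$ and $\exp$, and it covers division and $\log$ whenever the intervals avoid their singularities.

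The number $\Lambda(T)$ does not restrict size or depth. For example, all trees generated from the variables by the rule $(T_1,T_2,T_3)\mapsto\frac14(T_1T_2+\sin T_3+x^{(j)})$ have $\Lambda\le1$ and $B\le1$.

\begin{remark}[Certified and true Lipschitz constants]\label{rem:true}
Clearly $|f_T(x)-f_T(x')|\le\Lambda(T)\|x-x'\|_\infty$. This inequality alone is far too weak for our purpose. For any nonempty $P\subseteq\{\pm1\}^d$, the function $\max_{p\in P}(1-\|x-p\|_\infty)$ is 1-Lipschitz and is computed by a tree over $\{-,\max\}$. It equals $1$ on $P$ and $-1$ on the other vertices. Hence trees with true Lipschitz constant $1$ need $\Omega(2^d)$ samples.
\end{remark}

\section{Main Result}\label{sec:result}

For an absolute constant $C$ fixed in the proof, define
\begin{equation}\label{eq:rate}
\cE_k(m,d)=\inf_{0<\eps\le1/2}\left\{\eps+\Big(\frac k\eps\Big)^{C\log(1/\eps)}\sqrt{\frac{\log(2d)+(64/\eps)^k}{m}}\right\}.
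\end{equation}

\begin{theorem}[Generalization without size or depth limits]\label{thm:main}
Let $k\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every certified tree $T$ of arity at most $k$ satisfies
\begin{equation}\label{eq:main}
L(f_T)\le\widehat L_S(f_T)+3(\Lambda(T)+1)\,\cE_k(m,d)+\frac{3(B(T)+1)}{\sqrt m}+\sqrt{\frac{\log(1/\delta)}{2m}}.
\end{equation}
Moreover, for $m\ge\log(2d)$,
\begin{equation}\label{eq:simple}
\cE_k(m,d)\le C_k\exp\!\Big(-c_0\sqrt{\log\big(m/\log(2d)\big)}\Big),
\end{equation}
where $c_0>0$ is absolute and $C_k$ depends only on $k$.
\end{theorem}

Thus, for bounded $k$, $\Lambda$, and $B$, the gap vanishes as soon as $m/\log(2d)\to\infty$.

To discuss tightness, let $m^*(\Lambda,k,d)$ be the least $m_0$ with the following property. For every $m\ge m_0$, every distribution, and every loss as above, with probability at least $1/2$, all certified trees of arity at most $k$ with $\Lambda(T)\le\Lambda$ and $B(T)\le1$ have $L(f_T)-\widehat L_S(f_T)\le1/4$.

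\begin{theorem}[Sample complexity]\label{thm:sample}
Let $\Lambda\ge4$. There is an absolute constant $C'$ such that:
\begin{enumerate}
\item[(a)] $m^*\le(k\Lambda)^{C'\log\Lambda}\big(\log(2d)+(C'\Lambda)^k\big)$.
\item[(b)] If $d\ge k$, then $m^*\ge\frac12(\Lambda/(2e))^k$.
\item[(c)] If $k\ge16$ and $d\ge k\log_4\Lambda$, then
\[
m^*\ge\tfrac12\lfloor k/16\rfloor^{\lfloor\log_4\Lambda\rfloor-1}\,\lfloor\log_2(d/2)\rfloor.
\]
This holds already for trees without constants over a single operator that depends only on $k$.
\end{enumerate}
In particular, if $k\ge\Lambda\ge64$ and $d\ge k\log_4\Lambda$, then
\[
m^*=k^{\Theta(\log\Lambda)}\log d+\Lambda^{\Theta(k)}.
\]
\end{theorem}

The term with $\log d$ is the cost of selecting variables. The other term is the cost of fitting operators, which includes fitting the constants inside them. Part~(c) shows that, even for a fixed vocabulary, one cannot in general expect the sample complexity $\Lambda^2\log d$ of linear models.

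\section{Proof}\label{sec:proof}

After a normalization (Section~\ref{sec:normal}), the argument has three steps. Section~\ref{sec:depth} approximates every normalized tree to accuracy $\eps$ using $D=O(k/\eps^2)$ nonlinear layers. Applying vector contraction to each layer would still cost $2^{\Theta(D)}$. Section~\ref{sec:linear} therefore shows that, once the arguments of an operator are known roughly, a more accurate approximation can be passed through it by an affine map, with no growth in error. Section~\ref{sec:refine} uses this to improve the accuracy by a constant factor at a cost polynomial in $k/\eps$, and repeats the improvement $O(\log(1/\eps))$ times. The theorems are deduced in Sections~\ref{sec:finish} and~\ref{sec:lower}.

\subsection{Rademacher Complexity and Normalized Trees}\label{sec:normal}

For a bounded nonempty set $Y\subset\R^m$, let
\[
\Rad(Y)=\E_\sigma\sup_{y\in Y}\frac1m\sum_{i=1}^m\sigma_i\,y(i),
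\]
where the $\sigma_i$ are independent uniform signs. We fix the inputs $x_1,\dots,x_m$ and identify a function with its vector of values on them. Functions are applied to vectors coordinatewise. We use the following known facts.

\begin{lemma}[Rademacher calculus]\label{lem:rad}
Let $Y,Z,Y_1,\dots,Y_M\subset\R^m$ be bounded and nonempty.
\begin{enumerate}
\item[(a)] $\Rad(\conv Y)=\Rad(Y)$ and $\Rad(Y\pm Z)=\Rad(Y)+\Rad(Z)$. If each point of $Y$ is within $\ell_\infty$-distance $r$ of a point of $Z$, then $\Rad(Y)\le\Rad(Z)+r$.
\item[(b)] If $\phi:\R\to\R$ is 1-Lipschitz, then $\Rad(\phi(Y))\le\Rad(Y)$~\cite{mohri}.
\item[(c)] If $\phi:\R^k\to\R$ is $\lambda$-Lipschitz for the Euclidean norm, then
$\Rad(\{\phi(z_1,\dots,z_k):z_c\in Z\})\le\sqrt2\,\lambda k\,\Rad(Z)$~\cite{maurer}.
\item[(d)] If all $Y_j\subset[-B,B]^m$, then $\Rad(\bigcup_jY_j)\le\max_j\Rad(Y_j)+B\sqrt{2\log M/m}$~\cite[Lemma~1]{nomura}.
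\end{enumerate}
\end{lemma}

We also use McShane's theorem~\cite{mcshane}: a real Lipschitz function on a subset of a metric space extends to the whole space with the same constant. By clipping, the extension can keep the same bound on its absolute value.

A \emph{weight vector} is a vector $a\in[0,1]^k$ with $\sum_ca_c=1$.

\begin{definition}[Normalized pairs]\label{def:normal}
Normalized pairs $(g,w)$ are generated by two rules. First, each $(x^{(j)},1)$ is a normalized pair. Second, let $(g_c,w_c)$, $c=1,\dots,k$, be normalized pairs and let $a$ be a weight vector. If $o$ maps $\prod_c[-w_c,w_c]$ onto $[-w,w]$ and satisfies $|o(u)-o(u')|\le\sum_ca_c|u_c-u'_c|$, then $(o(g_1,\dots,g_k),w)$ is a normalized pair. Let $\cK$ be the set of all functions $g$ that occur.
\end{definition}

In the second rule $w\le\sum_ca_cw_c$, so always $|g|\le w\le1$. Taking $o(u)=tu_1$ shows that $t\cK\subseteq\cK$ for $t\in[0,1]$.

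\begin{lemma}[Normalization]\label{lem:normal}
Every certified tree $T$ of arity at most $k$ satisfies $f_T=\mu+\Lambda(T)\,g$ for some $g\in\cK$ and some constant $\mu$ with $|\mu|\le B(T)$.
\end{lemma}

\begin{proof}
We show by induction that each node $v$ computes $\mu_v+\Lambda_vg_v$, where $(g_v,w_v)$ is a normalized pair and $\mu_v+\Lambda_v[-w_v,w_v]\subseteq I_v$. This is clear at leaves, using the pair $(0,0)$ for constants.

At an internal node, consider $\tilde o(u)=o_v((\mu_c+\Lambda_cu_c)_c)$ on $\prod_c[-w_c,w_c]$. It is $\lambda_c\Lambda_c$-Lipschitz in $u_c$, and its range is a compact subinterval of $I_v$. Let $\mu_v$ be the midpoint of this range. If $\Lambda_v=0$, then $\tilde o$ is constant and we use the pair $(0,0)$. Otherwise we apply the second rule to $o=(\tilde o-\mu_v)/\Lambda_v$ with $a_c=\lambda_c\Lambda_c/\Lambda_v$, adding unused arguments of weight zero if necessary. \qed
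\end{proof}

\subsection{Reducing the Number of Nonlinear Layers}\label{sec:depth}

The half-width $w$ starts at $1$ and, on average over the children, cannot increase. An operator that loses little width is nearly linear, so a tree contains only a bounded total amount of nonlinearity. This is similar in spirit to the depth reduction of~\cite{golowich}, where the ratio of two matrix norms plays the role of the width. To collect many weak nonlinearities into a few layers, we relax the Lipschitz condition below a scale $\tau\in(0,1]$.

\begin{definition}[Gates and layered classes]
A $\tau$-gate is a function $o:\R^k\to[-2,2]$ for which there is a weight vector $a$ with
\begin{equation}\label{eq:gate}
|o(u)-o(u')|\le\sum_ca_c\max\{|u_c-u'_c|,\tau\}\qquad\text{for all }u,u'.
\end{equation}
Put $\cH_0=\conv\{\pm x^{(1)},\dots,\pm x^{(d)}\}$ and
\[
\cH_{n+1}=\conv\{o(h_1,\dots,h_k):\ o\text{ a $\tau$-gate},\ h_c\in\cH_n\}.
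\]
\end{definition}

Each $\cH_n$ is convex and symmetric, and its members take values in $[-2,2]$. Also $\cH_n\subseteq\cH_{n+1}$, because $u\mapsto\clip_2(u_1)$ is a gate.

\begin{lemma}[Splitting an operator]\label{lem:split}
Let $o,a,w_c,w$ be as in Definition~\ref{def:normal}. Put
\[
\Delta=\sum_ca_cw_c-w,\qquad b_c=\min\{a_c,6\Delta/\tau\},\qquad q=\sum_cb_c.
\]
There are signs $s_c\in\{\pm1\}$ such that, on the box $\prod_c[-w_c,w_c]$,
\[
o(u)=\sum_c(a_c-b_c)s_cu_c+q\,o'(u),
\]
where $o'$ is a $\tau$-gate with weight vector $b/q$. The last term is absent if $q=0$.
\end{lemma}

\begin{proof}
Choose $p,p'$ with $o(p)=w$ and $o(p')=-w$. Reflect coordinates so that $p_c\ge p'_c$ for all $c$. These reflections define the signs, and we may now take $s_c=1$.

The function $\psi(u)=o(u)-\langle a,u\rangle$ is nonincreasing in each coordinate. Let $\bar u=(w_1,\dots,w_k)$ and $\bar w=\langle a,\bar u\rangle=w+\Delta$. Since $2w\le\langle a,p-p'\rangle\le\bar w-\langle a,p'\rangle$, we have
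\[
\psi(-\bar u)\le o(p')+\langle a,p'+\bar u\rangle+\bar w\le-w+(\bar w-2w)+2\bar w=3\Delta.
\]
Symmetrically, $\psi(\bar u)\ge-3\Delta$. Hence $|\psi|\le3\Delta$ on the box. If $\Delta=0$, then $q=0$ and we are done.

Otherwise $q>0$, and we define $o'=(\langle b,u\rangle+\psi)/q$. If $b=a$, then $o'=o$ and $|o'|\le1$. If $b\ne a$, then $q\ge6\Delta$, so $|o'|\le3/2$.

Increase one coordinate $u_c$ by $t\ge0$. If $b_c=a_c$, then $qo'$ has the same increment as $o$, which lies in $[-b_ct,b_ct]$. If $b_c<a_c$, then $6\Delta=b_c\tau$. The increment of $\psi$ then lies in $[-b_c\tau,0]$, so that of $qo'$ lies in $[-b_c\tau,b_ct]$. Changing one coordinate at a time gives~\eqref{eq:gate} on the box. We extend $o'$ to $\R^k$ by projecting onto the box. \qed
\end{proof}

\begin{proposition}[Depth reduction]\label{prop:depth}
Let $D=\lceil12k/\tau^2\rceil$. Every $g\in\cK$ is within uniform distance $2\tau$ of a function in $\cH_D$.
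\end{proposition}

\begin{proof}
By induction on the construction of a normalized pair $(g,w)$, we define a random integer $N\ge0$ and functions $h^{[n]}\in\cH_n$, $n\ge0$, such that
\begin{equation}\label{eq:inv}
\E N\le\frac{6k}\tau(1-w),\qquad \|g-h^{[n]}\|_\infty\le\tau+2\Pr[N>n].
\end{equation}
For a variable, take $N=0$ and $h^{[n]}=g$.

Let $g=o(g_1,\dots,g_k)$, with $N_c$ and $h_c^{[n]}$ already defined, and apply Lemma~\ref{lem:split}. Let $N$ be the mixture that is distributed as $N_c$ with probability $a_c-b_c$, and as $N_c+1$ with probability $b_c$. Since $q\le6k\Delta/\tau$,
\[
\E N=q+\sum_ca_c\E N_c\le\frac{6k}\tau\Big(\Delta+1-\sum_ca_cw_c\Big)=\frac{6k}\tau(1-w).
\]
For $n\ge1$, put
\[
h^{[n]}=\sum_c(a_c-b_c)s_ch_c^{[n]}+q\,o'\big(h_1^{[n-1]},\dots,h_k^{[n-1]}\big).
\]
For $n=0$, omit the last term. Then $h^{[n]}\in\cH_n$ by convexity and symmetry. Using~\eqref{eq:gate} when $n\ge1$, and $|o'|\le2$ when $n=0$, the error is at most
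\[
\sum_c(a_c-b_c)\big(\tau+2\Pr[N_c>n]\big)+\sum_cb_c\big(\tau+2\Pr[N_c>n-1]\big).
\]
This equals $\tau+2\Pr[N>n]$, which proves~\eqref{eq:inv}. Finally, Markov's inequality gives $2\Pr[N>D]\le12k/(\tau D)\le\tau$. \qed
\end{proof}

\subsection{Linearization without Error Growth}\label{sec:linear}

Two independent random variables cannot always lie at opposite ends of an interval unless their order is fixed. The next lemma quantifies this. The same observation, applied to each coordinate of a pair of random codewords, underlies Plotkin's bound~\cite{plotkin}.

\begin{lemma}[Independent pairs]\label{lem:pairs}
Let $\tau\le2\kappa$ and $\rho\ge3\kappa$. Let $(U,V)$ and $(U',V')$ be independent random pairs of reals with $|V|,|V'|\le\kappa$ and $|U-V|,|U'-V'|\le\rho$. Then
\[
\E\max\{|U-U'|,\tau\}\le2\rho+|\E V-\E V'|.
\]
\end{lemma}

\begin{proof}
Choose random signs $\xi,\xi'$ with $\E[\xi\mid U,V]=(U-V)/\rho$ and $\E[\xi'\mid U',V']=(U'-V')/\rho$, keeping the two triples independent. By Jensen's inequality, the left-hand side is at most $\E W$, where
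\[
W=\max\{|V-V'+\rho(\xi-\xi')|,\tau\}.
\]
Write $p_{+-}=\Pr[\xi=1,\xi'=-1]$, and similarly for the other sign patterns. After exchanging the triples if necessary, we have $p_{+-}\ge p_{-+}$. The variable $X=W-2\rho-(V-V')$ satisfies
\[
\begin{array}{ll}
X=0&\quad\text{if }(\xi,\xi')=(1,-1),\\
X=-2(V-V')\le4\kappa&\quad\text{if }(\xi,\xi')=(-1,1),\\
X\le4\kappa-2\rho\le-2\kappa&\quad\text{if }\xi=\xi'.
\end{array}
\]
Independence gives
\[
p_{++}+p_{--}\ge2\sqrt{p_{++}p_{--}}=2\sqrt{p_{+-}p_{-+}}\ge2p_{-+}.
\]
Therefore $\E X\le0$, that is, $\E W\le2\rho+\E V-\E V'$. \qed
\end{proof}

\begin{lemma}[Lossless linearization]\label{lem:linear}
Let $o$ be a $\tau$-gate with weight vector $a$. Let $\zeta\in\R^k$, $\tau\le2\kappa$, and $\rho\ge3\kappa$. There are $\alpha\in[-1,1]^k$ and $\beta$ with $|\beta|\le2+\rho$ such that
\[
\Big|o(\zeta+u)-\beta-\sum_ca_c\alpha_ct_c\Big|\le\rho
\quad\text{whenever }\|t\|_\infty\le\kappa\text{ and }\|u-t\|_\infty\le\rho.
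\]
\end{lemma}

\begin{proof}
Call $(u,t)$ admissible if it satisfies the two constraints. Let $\Omega\subset\R^{1+k}$ be the closed convex hull of the points $(o(\zeta+u),t)$ with $(u,t)$ admissible. It is compact.

Two points of the convex hull can be written as $(\E\,o(\zeta+U),\E V)$ and $(\E\,o(\zeta+U'),\E V')$ for finitely supported random admissible pairs. We may take these pairs to be independent. Apply~\eqref{eq:gate}, then Lemma~\ref{lem:pairs} in each coordinate, and pass to the closure. This gives
\begin{equation}\label{eq:dual}
\gamma-\gamma'\le2\rho+\sum_ca_c|t_c-t'_c|\qquad\text{for all }(\gamma,t),(\gamma',t')\in\Omega.
\end{equation}
The function $\gamma-\gamma'-\sum_ca_c\alpha_c(t_c-t'_c)$ is affine in $\alpha\in[-1,1]^k$ and affine on $\Omega\times\Omega$. By the minimax theorem and~\eqref{eq:dual},
\[
\min_{\alpha}\max_{\Omega\times\Omega}\Big(\gamma-\gamma'-\sum_ca_c\alpha_c(t_c-t'_c)\Big)
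=\max_{\Omega\times\Omega}\Big(\gamma-\gamma'-\sum_ca_c|t_c-t'_c|\Big)\le2\rho.
\]
So for some $\alpha$, the values of $\gamma-\sum_ca_c\alpha_ct_c$ on $\Omega$ lie in an interval of length $2\rho$. Let $\beta$ be its midpoint. Taking $u=t=0$ shows $|\beta|\le2+\rho$. \qed
\end{proof}

\begin{remark}[No new error term]
Affine arithmetic~\cite{affine} also replaces operators by affine maps on a box, and it adds a new error term at each nonlinear node. In Lemma~\ref{lem:linear}, the error is $\rho$ before the operator and $\rho$ after it. The box has radius $\rho+\kappa$, which may be as large as $4\rho/3$ whatever the arity.
\end{remark}

\subsection{Coarse-to-Fine Complexity Bound}\label{sec:refine}

Fix $\eps\in(0,1/2]$, put $\tau=\eps/4$, and take $D$ from Proposition~\ref{prop:depth}. We say that a bounded set $Z\subset\R^m$ \emph{$r$-approximates} a class if every member of the class is within $\ell_\infty$-distance $r$ of a point of $Z$. Define
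\[
A(r)=\inf\{\Rad(Z):Z\text{ $r$-approximates }\cH_D\},\qquad
E=\sqrt{\frac{\log(2d)+(64/\eps)^k}{m}}.
\]
The set $Z=\{0\}$ shows that $A(2)=0$.

\begin{proposition}[One refinement]\label{prop:refine}
There is an absolute constant $C_1$ such that, for $\eps/2\le r\le2$,
\[
A(13r/14)\le(k/\eps)^{C_1}\big(A(r)+E\big).
\]
\end{proposition}

\begin{proof}
Let $Z$ $r$-approximate $\cH_D$. Set
\[
\kappa=\frac{2r}7,\qquad\eta=\frac r{14D},\qquad\rho_n=\frac{6r}7+n\eta\quad(0\le n\le D),\qquad
\nu=\Big\lceil\frac{14k}\eta\Big\rceil.
\]
Then $\tau\le2\kappa$, $\kappa<1$, $\rho_n\ge3\kappa$, and $\rho_D=13r/14$. We construct sets $Y_n$ that $\rho_n$-approximate $\cH_n$. The coarse set $Z$ is used only to look up which affine map to apply.

\smallskip\noindent\emph{Step 1: lookup tables.}
We use the familiar device of shifted grids; see, e.g.,~\cite{hochbaum}. For a shift $\omega\in\{0,\dots,\nu-1\}$, consider the cubes
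\[
\prod_{c=1}^k\Big[\kappa\Big(j_c+\frac{\omega+1}\nu\Big),\ \kappa\Big(j_c+1+\frac\omega\nu\Big)\Big],\qquad j\in\mathbb Z^k,
\]
that meet $[-4,4]^k$. There are at most $(8/\kappa+2)^k\le(64/\eps)^k$ of them. Their sides are shorter than $\kappa$, their centers lie in $[-5,5]^k$, and their mutual distances are at least $\kappa/\nu$. A real number falls in a gap between the intervals for at most one shift. Hence a point of $[-4,4]^k$ lies in one of the cubes for all but at most $k$ shifts.

A \emph{table} consists of a shift, an index $c\in\{1,\dots,k\}$, and, for each cube of that shift, an offset in $\eta\mathbb Z\cap[-4,4]$ and a sign. The number $M$ of tables satisfies
\begin{equation}\label{eq:tables}
\log M\le\log(\nu k)+(64/\eps)^k\log(16/\eta+2).
\end{equation}
A table defines three functions that are constant on each cube. The function $\phi_1$ gives the offset, $\phi_2$ gives the $c$-th coordinate of the center, and $\phi_3$ gives the sign. They are $(10\nu/\kappa)$-Lipschitz and bounded by $4$, $5$, and $1$, respectively. Fix extensions to $\R^k$ with the same properties, and put
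\[
\Gamma(y,z)=\phi_1(z)+\big|\clip_\kappa(y-\phi_2(z))+\phi_3(z)\big|-1,\qquad y\in\R,\ z\in\R^k.
\]
Then $|\Gamma|\le5$. Since $|t+\xi|-1=\xi t$ for $|t|\le1$ and $\xi=\pm1$,
\begin{equation}\label{eq:oncube}
\Gamma(y,z)=\phi_1(z)+\phi_3(z)\clip_\kappa(y-\phi_2(z))\qquad\text{if $z$ lies in a cube.}
\end{equation}
Define $Y_0=\cH_0$ and
\[
Y_{n+1}=\conv\bigcup_{\text{tables}}\big\{\Gamma(y,(z_1,\dots,z_k)):\ y\in Y_n,\ z_1,\dots,z_k\in Z\big\}.
\]

\smallskip\noindent\emph{Step 2: $Y_n$ $\rho_n$-approximates $\cH_n$ for $n\le D$.}
This is trivial for $n=0$. Assume it for some $n<D$. As $Y_{n+1}$ is convex, it suffices to approximate $h=o(h_1,\dots,h_k)$, where $h_c\in\cH_n$ and $o$ is a gate with weight vector $a$. Choose $y_c\in Y_n$ and $z_c\in Z$ with
\[
\|h_c-y_c\|_\infty\le\rho_n,\qquad\|h_c-z_c\|_\infty\le r.
\]
For every cube of every shift, apply Lemma~\ref{lem:linear} at its center with $\rho=\rho_n$, obtaining $\alpha$ and $\beta$. Round $\beta$ to a nearest point $\tilde\beta\in\eta\mathbb Z$. Then $|\tilde\beta|\le2+\rho_n+\eta/2\le4$.

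Draw a random table as follows. Independently choose a uniform shift $\omega$, an index $c$ with probability $a_c$, and a uniform $\theta\in[-1,1]$. Give each cube its offset $\tilde\beta$. Give it the sign $+1$ if $\theta\le\alpha_c$ and $-1$ otherwise, so that the sign has mean $\alpha_c$ over $\theta$. There are finitely many tables, so
\[
\bar y=\E\,\Gamma(y_c,(z_1,\dots,z_k))\in Y_{n+1}.
\]

Fix a sample index $i$. The point $(z_c(i))_c$ lies in $[-4,4]^k$. Suppose that it lies in a cube of the shift $\omega$, with center $\zeta$. Put
\[
u_c=h_c(x_i)-\zeta_c,\qquad t_c=\clip_\kappa(y_c(i)-\zeta_c).
\]
Then $|u_c|\le r+\kappa/2=\rho_0+\kappa$. We claim that $|u_c-t_c|\le\rho_n$. This is clear if no clipping occurs. If $y_c(i)-\zeta_c>\kappa$, then
\[
-\rho_n\le h_c(x_i)-y_c(i)\le u_c-\kappa\le\rho_0,
\]
and the remaining case is symmetric.

By~\eqref{eq:oncube}, the conditional expectation of the $i$-th coordinate of $\Gamma$ given $\omega$ is $\tilde\beta+\sum_ca_c\alpha_ct_c$. By Lemma~\ref{lem:linear}, this is within $\rho_n+\eta/2$ of $h(x_i)$. For the at most $k$ other shifts, the error is at most $5+2$. Therefore
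\[
|\bar y(i)-h(x_i)|\le\rho_n+\eta/2+7k/\nu\le\rho_{n+1}.
\]

\smallskip\noindent\emph{Step 3: complexity.}
Fix a table. In the formula for $\Gamma$, the variable $y$ occurs once and passes only through additions and scalar 1-Lipschitz maps. By Lemma~\ref{lem:rad}(a)--(c), the set belonging to this table has complexity at most
\[
\Rad(Y_n)+3\sqrt2\,k\,\frac{10\nu}\kappa\,\Rad(Z).
\]
The coefficient of $\Rad(Y_n)$ is exactly one. Taking the union over tables adds at most $5\sqrt{2\log M/m}$, and the convex hull adds nothing. Also $\Rad(Y_0)\le\sqrt{2\log(2d)/m}$ by Lemma~\ref{lem:rad}(a),(d). Summing over the layers gives
\[
A(13r/14)\le\Rad(Y_D)\le\sqrt{\frac{2\log(2d)}m}+\frac{43Dk\nu}\kappa\,\Rad(Z)+5D\sqrt{\frac{2\log M}m}.
\]
Here $D=O(k/\eps^2)$, $1/\kappa=O(1/\eps)$, $1/\eta=O(k/\eps^3)$, and $\nu=O(k^2/\eps^3)$. Insert~\eqref{eq:tables} and take the infimum over $Z$. Since $k/\eps\ge2$, all absolute factors can be absorbed into the exponent $C_1$. \qed
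\end{proof}

\begin{proposition}[Complexity of normalized trees]\label{prop:K}
For a suitable absolute constant $C$ in~\eqref{eq:rate}, and for all inputs $x_1,\dots,x_m$, we have $\Rad(\cK)\le\cE_k(m,d)$.
\end{proposition}

\begin{proof}
Let $r_j=2(13/14)^j$, and let $J$ be the first index with $r_J\le\eps/2$. Then $J=O(\log(1/\eps))$. Put $P=(k/\eps)^{C_1}$. Starting from $A(r_0)=0$, Proposition~\ref{prop:refine} gives
\[
A(r_J)\le(P+\dots+P^J)E\le(2P)^JE\le(k/\eps)^{C\log(1/\eps)}E.
\]
By Proposition~\ref{prop:depth} and Lemma~\ref{lem:rad}(a),
\[
\Rad(\cK)\le2\tau+r_J+A(r_J)\le\eps+A(r_J).
\]
The class $\cK$ does not depend on $\eps$, so we may take the infimum over $\eps$. \qed
\end{proof}

\begin{remark}[Other terminal sets]
The variables enter only through $\Rad(\cH_0)$. The proof therefore applies to any symmetric class $\mathcal V$ of $[-1,1]$-valued terminals, with $E$ replaced by $\Rad(\mathcal V)+\sqrt{(64/\eps)^k/m}$. If the complexity of $\mathcal V$ tends to zero, so does that of the normalized trees over $\mathcal V$.
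\end{remark}

\subsection{Proof of the Main Theorem}\label{sec:finish}

Write $\cE=\cE_k(m,d)$, and note that $\cE\ge1/\sqrt m$. For integers $p,q\ge1$, let
\[
\mathcal F_{p,q}=\{\mu+pg:\ |\mu|\le q,\ g\in\cK\}.
\]
This is a class of continuous functions on a cube, so it is separable in the uniform norm and the suprema involved are measurable. By Proposition~\ref{prop:K}, $\Rad(\mathcal F_{p,q})\le p\cE+q/\sqrt m$ on every sample.

We apply the Rademacher generalization bound~\cite[Theorem~3.3]{mohri} and contraction for the loss. With probability at least $1-\delta2^{-p-q}$, all $f\in\mathcal F_{p,q}$ satisfy
\begin{align*}
L(f)-\widehat L_S(f)&\le2p\cE+\frac{2q}{\sqrt m}+\sqrt{\frac{(p+q)\log2+\log(1/\delta)}{2m}}\\
&\le3p\cE+\frac{3q}{\sqrt m}+\sqrt{\frac{\log(1/\delta)}{2m}}.
\end{align*}
The failure probabilities sum to $\delta$. By Lemma~\ref{lem:normal}, $f_T\in\mathcal F_{p,q}$ for $p=\lfloor\Lambda(T)\rfloor+1$ and $q=\lfloor B(T)\rfloor+1$. This proves~\eqref{eq:main}.

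For~\eqref{eq:simple}, put $u=\log(m/\log(2d))$ and choose $\eps=\frac12e^{-c_0\sqrt u}$ with $Cc_0^2\le1/4$. The logarithm of the second term in~\eqref{eq:rate} is then at most $u/4-u/2+O_k(1+\sqrt u)$. So that term is $O_k(\eps)$. \qed

\subsection{Proof of the Sample Complexity Bounds}\label{sec:lower}

\paragraph{Part (a).}
Take $\eps=1/(100\Lambda)$ in~\eqref{eq:rate}. For a large enough $C'$, any $m$ at least as large as the stated bound gives $\cE\le2\eps$ and $7/\sqrt m\le1/8$. By~\eqref{eq:main} with $\delta=1/2$, the gap is at most $12\Lambda\eps+1/8<1/4$.

\smallskip
For the lower bounds, suppose that the admitted trees realize every $\pm1$ labeling of a set of $N$ points. Let $x$ be uniform on this set, and use the loss $\ell(t,y)=(1+\clip_1(t))/2$. If $m\le N/2$, the tree that equals $-1$ on the sample and $+1$ on the other points has gap at least $1/2$. Hence $m^*\ge N/2$. In both constructions below, all intervals are $[-1,1]$.

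\paragraph{Part (b).}
Take a maximal subset of $[-1,1]^k$ with pairwise $\ell_1$-distances at least $2k/\Lambda$. The $\ell_1$-balls of this radius around its points cover the cube. Each has volume $(4k/\Lambda)^k/k!\le(4e/\Lambda)^k$, so there are at least $(\Lambda/(2e))^k$ points. Every $\pm1$ labeling of them is $(\Lambda/k)$-Lipschitz for $\ell_1$, and extends to an operator $[-1,1]^k\to[-1,1]$ with the same constant. Applying this operator to $k$ variables gives a tree with $\Lambda(T)=\Lambda$.

\paragraph{Part (c).}
The operator is a decoder for an error-correcting code. Let $q=\lfloor k/16\rfloor$. By Gilbert's bound~\cite{gilbert}, there is a map $\mathrm{Enc}:\{\pm1\}^q\to\{\pm1\}^{8q}$ under which distinct messages have images differing in at least $2q$ coordinates. Indeed, a Hamming ball of radius $2q$ has at most $2^{8qH_2(1/4)}\le2^{7q}$ points, where $H_2$ is the binary entropy, so a greedy choice succeeds.

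Fix distinct codewords $e_1,\dots,e_q$, and define
\[
o(e_j,\mathrm{Enc}(\xi))=\xi_j,\qquad 1\le j\le q,\quad\xi\in\{\pm1\}^q.
\]
Distinct arguments are at $\ell_1$-distance at least $4q$. Thus $o$ extends to an operator $[-1,1]^{16q}\to[-1,1]$ with all $\lambda_c=1/(2q)$.

Let $n=\lfloor\log_4\Lambda\rfloor-1$ and $n_0=\lfloor\log_2(d/2)\rfloor$. We use $q^nn_0$ points, indexed by $(i,j_1,\dots,j_n)$ with $1\le i\le n_0$ and $1\le j_l\le q$. Among the input variables, $2^{n_0}\le d/2$ list all the $\pm1$ functions of $i$. Another $8qn\le d/2$ variables spell out $e_{j_1},\dots,e_{j_n}$. The rest are zero.

We claim that every $\pm1$ function $f$ of $(i,j_1,\dots,j_l)$ is computed by a tree with $\Lambda(T)\le4^{l+1}-2$. For $l=0$, it is a variable. For $l\ge1$, let $f_1,\dots,f_q$ be the restrictions of $f$ to the possible values of $j_l$. Then
\[
f=o\big(e_{j_l},\mathrm{Enc}(f_1,\dots,f_q)\big).
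\]
The first $8q$ arguments are variables. Each of the other $8q$ is a $\pm1$ function of $(i,j_1,\dots,j_{l-1})$. By induction, $\Lambda(T)\le4+4(4^l-2)\le4^{l+1}-2$. Taking $l=n$ proves~(c).

\smallskip
The last statement of Theorem~\ref{thm:sample} follows by combining the three parts, since $k^{O(\log\Lambda)}=\Lambda^{O(\log k)}$. \qed

\section{Connecting the Bound to GP Practice}\label{sec:practice}

\subsection{Structure}

\paragraph{Bloat and depth limits.}
Growth of a tree affects~\eqref{eq:main} only through $\Lambda(T)$ and $B(T)$. If these are kept bounded, then no amount of growth and no search strategy can keep the gap away from zero as $m$ increases. The same holds for representations that reuse subexpressions. Unfolding a directed acyclic graph into a tree leaves both numbers unchanged.

\paragraph{A replacement for parsimony pressure.}
Let $\mathrm{pen}(T)$ be the sum of the two terms in~\eqref{eq:main} that involve $\Lambda(T)$ and $B(T)$. Fix a certified tree $T_0$, and suppose the search returns a tree $T$ whose value of $\widehat L_S+\mathrm{pen}$ is no larger than that of $T_0$. By Theorem~\ref{thm:main} and Hoeffding's inequality, with probability at least $1-2\delta$,
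\[
L(f_T)\le L(f_{T_0})+\mathrm{pen}(T_0)+\sqrt{2\log(1/\delta)/m}.
\]
This guarantee uses no penalty on the number of nodes.

\subsection{Stability}

\paragraph{Sensitivity to constants.}
Suppose that every variable leaf $l$ is multiplied by its own coefficient $\theta_l$. Let $G_l$ be the product of the numbers $\lambda_c$ on the path from that product node to the root. This is the chain-rule bound on the sensitivity of $f_T$ to $\theta_l$, and
\[
\Lambda(T)=\sum_l|\theta_l|G_l\le\|\theta\|_2\,\|(G_l)_l\|_2.
\]
So the interval-certified counterpart of the product $RG$ in~\cite{nomura} controls the choice of structure as well as the fitting of constants.

\paragraph{Intervals measured on the data.}
Propagated intervals can be much wider than the values that occur. Given any fitted tree, one can record the smallest interval containing the training values of each node, and clamp the node's output to this interval at prediction time. Training predictions do not change. If each operator is Lipschitz on the product of its children's recorded intervals, the clamped tree is certified, with the $\lambda_c$ computed on these empirical boxes. Theorem~\ref{thm:main} is uniform over operators, so it applies to the clamped tree even though the clamps depend on $S$. This gives a bound in terms of empirical sensitivity, as proposed in~\cite{nomura}, without a held-out sample.

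\paragraph{Overestimation as capacity control.}
Interval bounds on derivatives are already used in SR~\cite{kronberger}, and their pessimism is usually regarded as a defect. Our bound shows that this pessimism restricts capacity, and that it cannot be removed by rewriting expressions. Suppose that every labeling of $\{\pm1\}^d$ is computed by a tree with $\Lambda(T)\le\Lambda$. The offsets in Lemma~\ref{lem:normal} are then at most $1+\Lambda$ in absolute value. Proposition~\ref{prop:K}, applied to all $2^d$ vertices, gives
\[
1\le(2\Lambda+1)\,\cE_k(2^d,d).
\]
For fixed $k$, some of the 1-Lipschitz functions in Remark~\ref{rem:true} therefore have $\Lambda(T)\ge\exp(\Omega(\sqrt d))$ in every representation, whatever its size and operators.

\section{Conclusion}\label{sec:conclusion}

For operators of bounded arity, a bounded interval certificate suffices for generalization. No limit on size, depth, constants, or vocabulary is needed, and the sample complexity is logarithmic in the number of variables. When the arity is at least $\Lambda$, we have determined the sample complexity up to constants in the exponents.

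For fixed arity, including the common case $k=2$, a gap remains. Our upper bound is quasi-polynomial in $\Lambda$, our lower bounds are polynomial, and we do not know which is correct. The constants are also too large for numerical use at ordinary sample sizes. The quasi-polynomial factor arises because each of the $O(\log(1/\eps))$ refinements in Proposition~\ref{prop:refine} costs a power of $1/\eps$. A refinement that multiplies $A(r)$ by a factor depending only on $k$ would give a polynomial rate.

\end{document}
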